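\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\range}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathsf M}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}

\title{\sffamily A short proof of the linear convergence of Bregman projections in affine feasibility problems}
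\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kostic and Salzo stated global and local Q-linear rates for Bregman projections onto affine sets under greedy, random, and adaptive random control. We derive these rates from one observation. In polar coordinates around the dual solution, the factor by which a step reduces the Bregman distance extends to an upper semicontinuous function on a compact set, and this function never equals $1$. The proof needs the Hessian of the conjugate function at the solution to be positive definite on the row space of the system. The original statement asks only that it not vanish there, and in that generality it is false. We give a planar counterexample, and we prove that our condition is necessary for the rates to hold for every description of the solution set.
\end{abstract}

\section{Introduction}

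A consistent linear system can be solved by visiting small subsystems one at a time and projecting the current point onto their solution sets. Bregman \cite{BRE} observed that the projections may be taken with respect to
\begin{equation}
D_\phi(x,z)=\phi(x)-\phi(z)-\scal{x-z,\nabla\phi(z)},
\end{equation}
where $\phi$ is a suitable convex function on a Euclidean space $X$. A quadratic $\phi$ leads to the Kaczmarz method, and the entropy leads to the Sinkhorn and Greenkhorn algorithms. We write $P_B(z)$ for the minimizer of $D_\phi(\cdot,z)$ on a set $B$, and $D_B(z)$ for the minimum value.

Following Kostic and Salzo \cite{KS}, we allow an arbitrary family $(C_i)_{i\in I}$ of nonempty affine subsets of $X$ and treat two problems with the same algorithm.

\begin{problem}[Deterministic]\label{P1}
Find a point of $C=\bigcap_{i\in I}C_i$.
\end{problem}

\begin{problem}[Stochastic]\label{P2}
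Let $\xi$ be a random index with law $\mu$, and suppose that $\{i\,|\,C_i\cap O\neq\varnothing\}$ is measurable for every open $O\subset X$. Find a point of $C=\{x\,|\,x\in C_i\text{ for $\mu$-almost every }i\}$.
\end{problem}

\begin{algorithm}[Bregman projections]\label{algo}
Given $x_0\in\inte(\dom\phi)$, for $k=0,1,\dots$ select an index $\xi_k\in I$ and set $x_{k+1}=P_{C_{\xi_k}}(x_k)$.
\end{algorithm}

\subsection{Contribution}

The main result of \cite{KS} consists of its Theorems 4.5, 4.9 and 4.13, one for each rule for selecting $\xi_k$. They assert that $D_C(x_k)$, or its expectation, tends to zero Q-linearly, and they identify a global and a local rate. Write $C=\{x\,|\,Ax=b\}$, $x_\star=P_C(x_0)$ and $y_\star=\nabla\phi(x_\star)$. Our results are these.
\begin{itemize}
\item If $A\nabla^2\phi^*(y_\star)$ has the same rank as $A$, then all conclusions of the three theorems hold, with the same constants and for any index set. See Theorems~\ref{thm:greedy}, \ref{thm:random} and~\ref{thm:adaptive}. One misprinted constant is corrected in Remark~\ref{rmk:misprint}.
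\item In \cite{KS} the operator $A\nabla^2\phi^*(y_\star)$ is only required to be nonzero, besides a bound that is automatic for finite $I$. Under these hypotheses all three theorems are false; see Example~\ref{ex}. Moreover, the rank condition cannot be replaced by a weaker condition on $(\phi,C,x_\star)$ within the setting of \cite{KS}; see Proposition~\ref{prop:nec}.
\end{itemize}

Three comments are in order. 1) We do not prove the literal statement of \cite{KS}, since it is false. The rank condition holds automatically for every function in \cite[Table~1]{KS} except the $p$-norms with $p<2$, so the applications to entropic optimal transport are unaffected. 2) The proof in \cite{KS} has three parts, each carried out for the greedy rule and then adapted to the random one. A kernel computation shows that the local rate is below $1$. A six-step estimate, based on test points built from pseudoinverses, gives the local bound. A covering argument, based on the continuity of Bregman distances to sets, gives the global bound. Some of the six steps serve only the singular case, but all three parts remain when the Hessian is invertible. Here Lemma~\ref{lm:key} replaces them, for both problems at once, and it involves no error estimate. 3) We also obtain that the rate from any iteration onward is bounded away from $1$ uniformly over the sample paths, a point left unsettled in \cite[Remark~4.10]{KS}.

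\subsection{Related works}

The closest work is \cite{KS}. From it we take the statements, the definitions of the rates, the use of a compact sublevel set, and the routine passage from one-step bounds to bounds along the iterates. The variance identity behind the adaptive rule comes from \cite{GMMN}. Our numbering and our corrections refer to the arXiv text \cite{KS}; we have not compared it with the later article \cite{KS2}. We do not revisit the results of \cite{KS} on general convex sets.

It is classical that Bregman projections onto affine sets perform exact block minimization of a dual function; see for instance \cite{LT,GR,TNL}. Linear rates are usually deduced by combining a descent inequality with an error bound. This is done in \cite{SL,YZWZ} for strongly convex $\phi$, and in \cite{FRI} for finitely many blocks and a $C^2$ objective with positive definite Hessians. These arguments give explicit global constants, but they use additional hypotheses and do not yield the local rates of \cite{KS}. For optimal transport, explicit linear rates are given in \cite{KSP}.

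Our rescaled functions are the second-order difference quotients of variational analysis \cite[Chapter~13]{RW}, and replacing a point by a sphere of directions is the familiar polar blow-up. We know of no earlier use of these devices for the present theorem. Finally, Bargetz and Medjic \cite[Example~3.7]{BM} found two planes in $\R^3$ for which $D_{C_1\cap C_2}$ is not bounded by a multiple of $\max\{D_{C_1},D_{C_2}\}$. Their example is similar in spirit to Example~\ref{ex}. It uses $\phi=\frac13\norm{\cdot}_3^3$, whose conjugate is not twice differentiable, so it lies outside the hypotheses of \cite{KS}.

\subsection{Outline of the paper}

Section~\ref{sec:pre} recalls three standard facts and puts the algorithm in dual form. Section~\ref{sec:conv} contains the key lemma and the convergence theorems. Section~\ref{sec:nec}, which the convergence proofs do not use, shows that the rank condition is needed.

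\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic background}

We denote by $\phi^*$ the Fenchel conjugate of $\phi$ and set $U=\inte(\dom\phi)$. Legendre functions are understood as in \cite[Section~26]{ROC}: they are proper, closed, convex, essentially smooth and essentially strictly convex. The basic assumption of \cite{KS} is in force throughout.
\begin{enumerate}[label={\textbf{H0}},leftmargin=5ex]
\item\label{H0} $\phi$ is Legendre with $\dom\phi^*$ open, $C\cap U\neq\varnothing$, and $C\neq X$.
\end{enumerate}

\begin{fact}\label{fact}
Under \ref{H0} we have the following.
\begin{enumerate}[label={\rm(\roman*)}]
\item {\rm\cite[Theorems 23.5 and 26.5]{ROC}} The map $\nabla\phi\colon U\to\dom\phi^*$ is a homeomorphism with inverse $\nabla\phi^*$, and $\phi(z)+\phi^*(\nabla\phi(z))=\scal{z,\nabla\phi(z)}$ for $z\in U$.
\item {\rm\cite[Corollary 14.2.2]{ROC}} For $x\in U$, the sublevel sets of $\phi^*-\scal{x,\cdot}$ are bounded.
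\item {\rm\cite[Theorem 3.12]{BB}} If a closed convex set $B$ meets $U$ and $z\in U$, then $P_B(z)$ exists, is unique, and lies in $U$.
\end{enumerate}
\end{fact}

In Problem~\ref{P2} the set $C$ is affine, so it is the affine hull of finitely many points. Hence $C\subset C_i$ for almost every $i$. We discard the remaining indices, which the random rules below select with probability zero. Thus $C\subset C_i$ for all $i$ in both problems.

Fix $x_0\in U$ and set $x_\star=P_C(x_0)$ and $y_\star=\nabla\phi(x_\star)$. Define linear subspaces $L_i\subset L\neq\{0\}$ by
\begin{equation}
C=x_\star+L^\perp,\qquad C_i=x_\star+L_i^\perp .
\end{equation}
If $C=\{x\,|\,Ax=b\}$ and $C_i=\{x\,|\,A_ix=b_i\}$, then $L=\range(A^*)$ and $L_i=\range(A_i^*)$.

\subsection{The Bregman projection in dual variables}

For $u\in X$ and $z\in U$ set
\begin{equation}
F(u)=\phi^*(y_\star+u)-\phi^*(y_\star)-\scal{x_\star,u},\qquad u(z)=\nabla\phi(z)-y_\star .
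\end{equation}
The function $F$ is nonnegative, closed, convex, and differentiable on its open domain. It is therefore continuous as a map $X\to[0,+\infty]$. By Fact~\ref{fact}, its sublevel sets are compact, $z\mapsto u(z)$ is a bijection of $U$ onto $\dom F$, and
\begin{equation}\label{eq:F}
F(u(z))=D_\phi(x_\star,z),\qquad \nabla F(u(z))=z-x_\star .
\end{equation}
In particular $F$ vanishes exactly at $0$, its only critical point.

\begin{lemma}\label{lm:dual}
Let $Z=\{z\in U\,|\,P_C(z)=x_\star\}$. Then $Z=\{z\in U\,|\,u(z)\in L\}$. For $z\in Z$ and $i\in I$, we have $P_{C_i}(z)\in Z$, $D_C(z)=F(u(z))$, and
\begin{equation}\label{eq:dual}
D_C(P_{C_i}(z))=\min_{v\in L_i}F(u(z)+v)=D_C(z)-D_{C_i}(z).
\end{equation}
\end{lemma}

\begin{proof}
The convex function $D_\phi(\cdot,z)$ has gradient $u(p)-u(z)$ at $p\in U$. So $p\in C_i\cap U$ equals $P_{C_i}(z)$ if and only if $u(p)-u(z)\in L_i$, and likewise for $C$ and $L$. This describes $Z$, and \eqref{eq:F} gives $D_C(z)=F(u(z))$ on $Z$.

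Let $z\in Z$ and $p=P_{C_i}(z)$. Then $u(p)\in u(z)+L_i\subset L$, so $p\in Z$. Since $\nabla F(u(p))=p-x_\star\perp L_i$, the point $u(p)$ minimizes $F$ on $u(z)+L_i$. Lastly, expanding the definition of $D_\phi$ gives
\[
D_\phi(x_\star,z)-D_\phi(x_\star,p)-D_\phi(p,z)=\scal{x_\star-p,u(p)-u(z)}=0,
\]
which is the second equality in \eqref{eq:dual}.
\end{proof}

\begin{remark}[Measurability]
In Problem~\ref{P2}, let $\Pi_i$ be the orthogonal projector onto $L_i$. The function $i\mapsto\norm{\Pi_ie}=\operatorname{dist}(x_\star+e,C_i)$ is measurable for each $e\in X$, and by polarization so is $i\mapsto\Pi_i$. Let $(e_m)$ be a dense sequence in $X$. For continuous $f\colon X\to[0,+\infty]$, the quantity $\inf_{v\in L_i}f(u+v)=\inf_m f(u+\Pi_ie_m)$ is then measurable in $(i,u)$. This covers every integral over $I$ below. For $f=F$, which is strictly convex with compact sublevel sets, the first point $u+\Pi_ie_m$ whose value is within $1/n$ of the infimum converges to the minimizer as $n\to\infty$. Hence the iterates are random variables.
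\end{remark}

\section{Convergence of the method for affine sets}\label{sec:conv}

Besides \ref{H0}, this section uses one assumption, which concerns the single point $y_\star$.
\begin{enumerate}[label={\textbf{H1}},leftmargin=5ex]
\item\label{H1} $\phi^*$ is twice differentiable at $y_\star$, and $H=[\nabla^2\phi^*(y_\star)]^{1/2}$ is injective on $L$.
\end{enumerate}

\begin{remark}
Injectivity of $H$ on $\range(A^*)$ is the rank condition of the introduction. It holds if $\phi$ and $\phi^*$ are both twice differentiable, because their Hessians are then inverse to each other. For $\phi=\frac1p\norm{\cdot}_p^p$ with $1<p<2$, the matrix $H$ is diagonal and its nonzero entries are indexed by the support of $x_\star$. In that case \ref{H1} says that the corresponding columns of $A$ span $\range(A)$. As $b=Ax_\star$, this can fail only for $b$ in a finite union of proper subspaces of $\range(A)$.
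\end{remark}

To treat both problems together, we write
\[
\M_i\,a_i=\inf_{i\in I}a_i\quad\text{in Problem~\ref{P1}},\qquad
\M_i\,a_i=\int_I a_i\,\mu(di)\quad\text{in Problem~\ref{P2}}.
\]
Let $Q_i$ be the orthogonal projector onto $HL_i$. The rate function $\sigma\colon Z\to[0,1]$ is defined by
\begin{align}
\sigma(x)&=\sup\Big\{\M_i\,\frac{D_C(P_{C_i}(z))}{D_C(z)}\ \Big|\ z\in Z,\ 0<D_C(z)\le D_C(x)\Big\}\quad(x\neq x_\star),\label{eq:sigma}\\
\sigma(x_\star)&=\sup\big\{\M_i\,(1-\norm{Q_iv}^2)\ \big|\ v\in HL,\ \norm v=1\big\}.\label{eq:sigmastar}
\end{align}
On $Z$, this is the function called $\sigma_{\mathcal C}$ (Problem~\ref{P1}) or $\sigma_{\mathcal C,\mu}$ (Problem~\ref{P2}) in \cite{KS}. Accordingly $1-\sigma(x_\star)$ is their $\gamma_{\mathcal C}(x_\star)$ or $\gamma_{\mathcal C,\mu}(x_\star)$, the latter being the least eigenvalue of $\EE[Q_\xi]$ on $HL$. We write $\kappa>1$ for their factor $(1+\varepsilon)/(1-\varepsilon)$.

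\begin{lemma}\label{lm:key}
Suppose that \ref{H0} and \ref{H1} hold. For $r\ge0$ let $s(r)=\sup\{\sigma(x)\,|\,x\in Z,\ D_C(x)\le r\}$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{key1} For every $r\geq 0$, $s(r)<1$.
\item\label{key2} For every $\kappa>1$ there is $r>0$ such that $s(r)\le\kappa\,\sigma(x_\star)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: polar coordinates.} By \ref{H1}, $\norm{H\cdot}$ is a norm on $L$, so its unit sphere $S\subset L$ is compact. Hence the sets
\[
\Sigma_r=\{(t,w)\in[0,+\infty[\,\times S\ |\ F(tw)\le r\}
\]
are compact. They decrease to $\Sigma_0=\{0\}\times S$ as $r\downarrow0$. For $w\in X$ set
\[
F_t(w)=t^{-2}F(tw)\quad(t>0),\qquad F_0(w)=\tfrac12\norm{Hw}^2 .
\]
Each $F_t$ is convex, is differentiable on its open domain, and vanishes at $0$. On $\Sigma=\bigcup_r\Sigma_r$ we have $0<F_t(w)<+\infty$, and we define there
\[
\rho_i(t,w)=\inf_{v\in L_i}\frac{F_t(w+v)}{F_t(w)}\in[0,1],\qquad \rho=\M_i\,\rho_i .
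\]
The relation $u(z)=tw$ matches the points $z\in Z\setminus\{x_\star\}$ with the points of $\Sigma$ having $t>0$. For these, \eqref{eq:dual} gives $\rho_i(t,w)=D_C(P_{C_i}(z))/D_C(z)$. At $t=0$ we have
\begin{equation}\label{eq:rho0}
\rho_i(0,w)=\inf_{v\in L_i}\norm{H(w+v)}^2=1-\norm{Q_iHw}^2 .
\end{equation}
Comparing with \eqref{eq:sigma} and \eqref{eq:sigmastar}, we get
\begin{equation}\label{eq:sup}
\sigma(x_\star)=\sup_{\Sigma_0}\rho,\qquad s(r)=\sup_{\Sigma_r}\rho .
\end{equation}

\emph{Step 2: $\rho$ is upper semicontinuous.} The map $(t,w)\mapsto F_t(w)\in[0,+\infty]$ is continuous. For $t>0$ this is the continuity of $F$, and at $t=0$ it is Taylor's formula $F(u)=\frac12\norm{Hu}^2+o(\norm u^2)$. So each $\rho_i$ is an infimum of continuous functions, and is upper semicontinuous. This property passes to $\inf_i\rho_i$ and, by Fatou's lemma applied to $1-\rho_i$, to $\int\rho_i\,\mu(di)$.

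\emph{Step 3: $\rho<1$ on $\Sigma$.} Suppose that $\rho(t,w)=1$ and let $g=\nabla F_t(w)$. For every $i$ (almost every $i$ in Problem~\ref{P2}) we have $\rho_i(t,w)=1$, which means that $w$ minimizes $F_t$ on $w+L_i$. Thus $g\perp L_i$, that is, $x_\star+g\in C_i$. By the definition of $C$ it follows that $x_\star+g\in C$, that is, $g\perp L$. Convexity now gives the contradiction
\[
0=F_t(0)\ge F_t(w)-\scal{g,w}=F_t(w)>0 .
\]

\emph{Step 4: conclusion.} By Step 2, $\rho$ attains its supremum on $\Sigma_r$. So \ref{key1} follows from Step 3 and \eqref{eq:sup}. If $\sigma(x_\star)>0$, the nested compact sets $\Sigma_r\cap\{\rho\ge\kappa\sigma(x_\star)\}$, $r>0$, have empty intersection by \eqref{eq:sup}. One of them is therefore empty, which gives \ref{key2}. If $\sigma(x_\star)=0$, then \eqref{eq:rho0} shows that each $w\in S$ lies in the closure of $\bigcup_iL_i$ (Problem~\ref{P1}) or in almost every $L_i$ (Problem~\ref{P2}). Since $F_t$ is continuous and $F_t(0)=0$, we get $\rho\equiv0$, and \ref{key2} holds again.
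\end{proof}

From now on $(x_k)$ is generated by Algorithm~\ref{algo} and $d_k=D_C(x_k)$. For any choice of indices, Lemma~\ref{lm:dual} shows that $x_k\in Z$ and that $d_k=D_\phi(x_\star,x_k)$ is nonincreasing. By \eqref{eq:sigma}, $\sigma$ is a nondecreasing function of $D_C$ on $Z\setminus\{x_\star\}$, and in particular it is Borel. Therefore, for $k\ge n$,
\begin{equation}\label{eq:step}
\M_i\,D_C(P_{C_i}(x_k))\le\sigma(x_k)\,d_k\le\sigma(x_n)\,d_k ,
\end{equation}
where all three terms vanish if $x_k=x_\star$.

\subsection{Greedy set control scheme}

The first rule selects a farthest set.
\begin{enumerate}[label={\textbf{C1}},leftmargin=5ex]
\item\label{C1} For each $k$, the index $\xi_k$ maximizes $i\mapsto D_{C_i}(x_k)$.
\end{enumerate}

\begin{theorem}[Greedy control]\label{thm:greedy}
In Problem~\ref{P1}, assume \ref{H0}, \ref{H1} and \ref{C1}.
\begin{enumerate}[label={\rm(\roman*)}]
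\item For all $k\ge n$, $d_{k+1}\le\sigma(x_n)\,d_k$, and $\sigma(x_n)<1$.
\item Either $d_k=0$ for all large $k$, or $(\sigma(x_k))$ is nonincreasing and
\[
\limsup_{k\to\infty}\frac{d_{k+1}}{d_k}\le\lim_{k\to\infty}\sigma(x_k)\le\sigma(x_\star)<1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By \eqref{eq:dual} and \ref{C1}, $d_{k+1}=\inf_iD_C(P_{C_i}(x_k))$. Apply \eqref{eq:step} and Lemma~\ref{lm:key}\ref{key1}.

(ii): If no $d_k$ vanishes, then $\sigma(x_k)$ is nonincreasing because $d_k$ is. By (i), $d_k\to0$ and $d_{k+1}/d_k\le\sigma(x_k)\le s(d_k)$. Apply Lemma~\ref{lm:key} and let $\kappa\downarrow1$.
\end{proof}

\subsection{Random set control scheme}

Let $\mathfrak X_k$ be the $\sigma$-algebra generated by $x_0,\dots,x_k$. The second rule is the following.
\begin{enumerate}[label={\textbf{C2}},leftmargin=5ex]
\item\label{C2} The indices $\xi_k$ are independent, each with law $\mu$.
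\end{enumerate}

\begin{theorem}[Random control]\label{thm:random}
In Problem~\ref{P2}, assume \ref{H0}, \ref{H1} and \ref{C2}. Let $\kappa>1$ and $\alpha\in\,]0,1[$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{r1} For all $k$, $\EE[d_{k+1}\,|\,\mathfrak X_k]\le\sigma(x_k)\,d_k$ a.s.
\item\label{r2} For all $k\ge n$, $\EE[d_{k+1}]\le(\operatorname{ess\,sup}\sigma(x_n))\,\EE[d_k]$, and $\operatorname{ess\,sup}\sigma(x_n)\le s(d_0)<1$.
\item\label{r3} There is $\delta>0$ such that, if $\norm{x_n-x_\star}\le\delta$ a.s.\ for some $n$, then $\EE[d_{k+1}]\le\kappa\,\sigma(x_\star)\,\EE[d_k]$ for all $k\ge n$.
\item\label{r4} There are $n\in\N$ and an event $\mathcal A$ with $\PP(\mathcal A)\ge1-\alpha$ such that $\EE[d_{k+1}\,|\,\mathcal A]\le\kappa\,\sigma(x_\star)\,\EE[d_k\,|\,\mathcal A]$ for all $k\ge n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{r1}: As $\xi_k$ is independent of $\mathfrak X_k$, the conditional expectation is the first term of \eqref{eq:step}.

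\ref{r2}: Combine \ref{r1} with the second inequality of \eqref{eq:step} and take expectations. The last claim follows from $d_n\le d_0$ and Lemma~\ref{lm:key}\ref{key1}.

\ref{r3}--\ref{r4}: Take $r$ from Lemma~\ref{lm:key}\ref{key2} and let $\mathcal A_n=\{d_n\le r\}$. For $k\ge n$ we have $\mathcal A_n\in\mathfrak X_k$, and $\sigma(x_k)\le\kappa\sigma(x_\star)$ on $\mathcal A_n$. Integrating \ref{r1} over $\mathcal A_n$ gives
\[
\EE[d_{k+1}1_{\mathcal A_n}]\le\kappa\,\sigma(x_\star)\,\EE[d_k1_{\mathcal A_n}] .
\]
For \ref{r3}, choose $\delta$ so that $D_\phi(x_\star,z)\le r$ whenever $\norm{z-x_\star}\le\delta$; then $\PP(\mathcal A_n)=1$. For \ref{r4}, note that $\EE[d_n]\to0$ by \ref{r2}. By Markov's inequality, $\mathcal A=\mathcal A_n$ works for every large $n$.
\end{proof}

\subsection{Adaptive random set control scheme}

For $x\in Z$ let $\overline D(x)=\EE[D_{C_\xi}(x)]$. It is at most $D_C(x)$, and it is positive for $x\neq x_\star$ by the definition of $C$. The third rule favors distant sets.
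\begin{enumerate}[label={\textbf{C3}},leftmargin=5ex]
\item\label{C3} Given $\mathfrak X_k$, the index $\xi_k$ has density $i\mapsto D_{C_i}(x_k)/\overline D(x_k)$ with respect to $\mu$ if $x_k\ne x_\star$, and it has law $\mu$ otherwise.
\end{enumerate}
Set $\beta(x_\star)=1$ and, for $x\in Z\setminus\{x_\star\}$,
\[
\beta(x)=\frac{\EE[D_{C_\xi}(x)^2]}{\overline D(x)^2}=1+\operatorname{Var}\Big[\frac{D_{C_\xi}(x)}{\overline D(x)}\Big].
\]
Let $\tilde\sigma=1-\beta\,(1-\sigma)$ and $\beta_\infty=\liminf_k\,(\operatorname{ess\,inf}\beta(x_k))$.

\begin{theorem}[Adaptive random control]\label{thm:adaptive}
In Problem~\ref{P2}, assume \ref{H0}, \ref{H1} and \ref{C3}.
\begin{enumerate}[label={\rm(\roman*)}]
\item For all $k$, almost surely, $0\le\tilde\sigma(x_k)\le\sigma(x_k)$ and $\EE[d_{k+1}\,|\,\mathfrak X_k]\le\tilde\sigma(x_k)\,d_k$.
\item All conclusions of Theorem~\ref{thm:random} hold.
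\item Let $\kappa>1$ satisfy $\kappa\sigma(x_\star)<1$, and let $\alpha\in\,]0,1[$. There are $n\in\N$ and an event $\mathcal A$ with $\PP(\mathcal A)\ge1-\alpha$ such that, for all $k\ge n$,
\begin{equation}\label{eq:adaptive}
\EE[d_{k+1}\,|\,\mathcal A]\le\big(\beta_\infty\sigma(x_\star)+1-\kappa^{-1}\beta_\infty\big)\,\EE[d_k\,|\,\mathcal A].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By \eqref{eq:dual} and \eqref{eq:step}, $\overline D(x_k)\ge(1-\sigma(x_k))d_k$. So \eqref{eq:dual} and \ref{C3} give
\[
0\le\EE[d_{k+1}\,|\,\mathfrak X_k]=d_k-\beta(x_k)\overline D(x_k)\le\tilde\sigma(x_k)\,d_k .
\]
Hence $\tilde\sigma(x_k)\ge0$ when $d_k>0$, while $\tilde\sigma(x_\star)=\sigma(x_\star)\ge0$. Also $\tilde\sigma\le\sigma$, because $\beta\ge1$.

(ii): Item (i) implies Theorem~\ref{thm:random}\ref{r1}, and the rest of that proof did not use \ref{C2}.

(iii): By (i), $1\le\beta(x_k)\le1/(1-s(d_0))$ a.s., so $\beta_\infty$ is finite and positive. Take $\mathcal A=\mathcal A_n$ as before, with $n$ so large that also $\beta(x_k)\ge\beta_\infty/\kappa$ a.s.\ for $k\ge n$. For such $k$ we have $\tilde\sigma(x_k)\le1-\kappa^{-1}\beta_\infty(1-\kappa\sigma(x_\star))$ a.s.\ on $\mathcal A$. Integrate (i) over $\mathcal A$.
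\end{proof}

\begin{remark}\label{rmk:misprint}
In \cite[Theorem~4.13(iv)]{KS}, inequality \eqref{eq:adaptive} is printed with $\kappa$ in place of $\kappa^{-1}$, although the argument given there leads to $\kappa^{-1}$. The printed factor can be negative. Take orthogonal projections onto two lines of the plane meeting at angle $\pi/3$, with $\mu$ uniform and $x_0\neq x_\star$ on one of the lines. Then all $d_k$ are positive, $\sigma(x_\star)=3/4$ and $\beta_\infty=2$. For $\kappa=1.3$ the printed factor is $-0.1$.
\end{remark}

\section{Necessity of the rank condition}\label{sec:nec}

When $I$ is finite, the second-order hypothesis of \cite{KS} says only that $\phi^*$ is twice differentiable and that $A\nabla^2\phi^*(\nabla\phi(x))\neq0$ for $x\in C\cap U$. This does not imply linear convergence.

\begin{example}\label{ex}
On $\R^2$ let $\phi(a,c)=\frac34(|a|^{4/3}+|c|^{4/3})$, so that $\phi^*(a,c)=\frac14(a^4+c^4)$. Let
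\[
C_1=\{(a,c)\,|\,a=1\},\qquad C_2=\{(a,c)\,|\,a+c=1\},
\]
and let $\mu$ be uniform on $\{1,2\}$. Then $C=\{(1,0)\}$, $y_\star=(1,0)$, $A$ is invertible, and $\nabla^2\phi^*(y_\star)=\operatorname{diag}(3,0)$. So all hypotheses of \cite{KS} hold. Indeed, this is an instance of case (d) of \cite[Proposition~4.1]{KS}.

For $0<t<1$, the point $z(t)=(1,t^3)\in C_1$ satisfies $\nabla\phi(z(t))=(1,t)$ and $D_C(z(t))=t^4/4$. At its projection onto $C_2$, the gradient of $\phi$ is $(1-\lambda,t-\lambda)$, where
\[
(1-\lambda)^3+(t-\lambda)^3=1 .
\]
The left side is decreasing in $\lambda$. It exceeds $1$ at $\lambda=0$, and at $\lambda=t^3$ it is less than $(1-t^3)+t^3$. Hence $0<\lambda<t^3$. Projecting back onto $C_1$ changes only the first coordinate of the gradient, and so produces $z(t-\lambda)$.

Alternating projections from $x_0=z(1/2)$ thus give $x_{2k}=z(t_k)$ with
\[
1-t_k^2<t_{k+1}/t_k<1 .
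\]
Whether the limit of $(t_k)$ is zero or positive, $t_{k+1}/t_k\to1$. Since $(d_k)$ is monotone, it follows that $d_{k+1}/d_k\to1$.

Rules \ref{C1} and \ref{C3} generate exactly this sequence. Under \ref{C2}, a step either advances along this sequence or leaves the point unchanged, so $d_k$ is at least as large on every sample path. For all three rules, therefore, $\EE[d_k]^{1/k}\to1$. This contradicts the linear convergence asserted in Theorems 4.5, 4.9 and 4.13 of \cite{KS}.
\end{example}

\begin{remark}
The error lies in the second part of \cite[Fact~2.1(xi)]{KS}, which is used in Step~4 of the proof of Lemma~4.3 there. It claims that $F(u)/F_0(u)\to1$ as $u\to0$ outside $\Ker H$. In Example~\ref{ex}, the point $u=(t^3,t)$ has $F(u)\ge t^4/4$ and $F_0(u)=3t^6/2$.
\end{remark}

A particular family of sets may converge linearly without \ref{H1}. However, whenever \ref{H1} fails in the setting of \cite{KS}, the stated rates fail for some finite family describing the same set $C$.

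\begin{proposition}\label{prop:nec}
Let $\phi$ and an affine set $C$ satisfy \ref{H0}, and let $x_\star\in C\cap U$. Suppose that $\phi^*$ is twice differentiable at $y_\star$ and that $H$ is neither zero nor injective on $L$. Then there are finitely many affine sets $C_i\ne X$ with intersection $C$, and a point $x_0$ with $P_C(x_0)=x_\star$, such that the conclusion of Theorem~\ref{thm:random}\ref{r4} fails for the uniform law $\mu$.
\end{proposition}

\begin{proof}
Let $N=L\cap\Ker H$, so that $\{0\}\ne N\ne L$. Choose a basis of $L$ made of vectors outside $N$, and a complement $L_i$ of $N$ in $L$ containing the $i$th vector. The sets $C_i=x_\star+L_i^\perp$ intersect in $C$. Since $HL_i=HL$ for all $i$, we have $\sigma(x_\star)=0$. The conclusion in question would then force $x_k=x_\star$ with positive probability for some $k$. We find an $x_0$ for which this never happens.

Let $W=\bigcup_iL_i$. We claim that there is $r>0$ such that
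\begin{equation}\label{eq:claim}
0<F(u)\le r\ \text{ and }\ \nabla F(u)\perp L_j\text{ for some }j\quad\Longrightarrow\quad u\notin W .
\end{equation}
Otherwise, for some fixed $i$ and $j$, there are $u_n\in L_i\setminus\{0\}$ with $F(u_n)\to0$ and $\nabla F(u_n)\perp L_j$. Then $u_n\to0$, and along a subsequence $u_n/\norm{u_n}$ converges to a unit vector $w\in L_i$. Along it, $\nabla F(u_n)/\norm{u_n}\to H^2w$. Hence $Hw$ is orthogonal to $HL_j=HL$, so $Hw=0$. This contradicts $N\cap L_i=\{0\}$.

As $W$ is a finite union of proper subspaces of $L$, there is $x_0\in Z$ with $d_0\le r$ and $u(x_0)\notin W$. Suppose that $u(x_k)\notin W$ and $\xi_k=j$. Then $u(x_{k+1})\in u(x_k)+L_j$ is nonzero and minimizes $F$ on this affine set. So $u(x_{k+1})\notin W$ by \eqref{eq:claim}. Since $0\in W$, induction gives $x_k\neq x_\star$ for all $k$ and every choice of indices.
\end{proof}

\section{Conclusion and future work}

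The global and local rates of the Bregman projection method are maxima of one upper semicontinuous function, taken over a compact set and over its part at radius zero. This gives the theorems of \cite{KS} for all three control schemes, under a condition on $(\phi,C,x_\star)$ that cannot be relaxed in their setting. As in \cite{KS}, the gap between the global rate and $1$ comes from compactness and is not quantified. It remains to determine the actual rate for a given family of sets when \ref{H1} fails, notably for $p$-norms at sparse solutions.

\end{document}
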